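# Redundancy in 2CNF Formulae with Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two problems about the irredundant equivalent subsets (I.E.S.) of a 2CNF formula are known to be polynomial for acyclic formulae and NP-complete in general. We determine how long the cycles can be before each of them becomes hard. The size of a smallest I.E.S. can be computed in polynomial time if all cycles have length at most three. With length four it is NP-hard to approximate within some constant factor. This settles the one cycle length left open for the minimum equivalent digraph problem. The presence of a clause in some I.E.S. can be decided in polynomial time up to length five, and is NP-complete with length six. For inconsistent formulae, and for clauses containing an implied literal, presence is polynomial under every fixed bound on the length.

## 1 Introduction

Liberatore [Lib05] studied two problems about the irredundant equivalent subsets of a 2CNF formula. The *size* problem asks whether the formula has an I.E.S. of at most $k$ clauses. The *presence* problem asks whether a given clause belongs to some I.E.S. He proved that both are polynomial if the formula has no cycle of clauses, and NP-complete in general. His analysis treats three cases separately: inconsistent formulae, consistent formulae implying literals, and consistent formulae implying none. The entry it leaves open, size for cyclic inconsistent formulae, was shown polynomial by Buresh-Oppenheim and Mitchell [BM06].

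Acyclicity is a strong requirement, since a single equivalence $x\leftrightarrow y$ violates it. In this paper we establish how far it can be relaxed. Call a formula *$c$-bounded* if it has no cycle of more than $c$ clauses. For each fixed $c$, the complexity on $c$-bounded 2CNF formulae is as follows.

| Formula | Size of I.E.S. | Presence in an I.E.S. |
|---|---|---|
| inconsistent | P, even without a bound [BM06] | P for every $c$ |
| consistent, every clause contains an implied literal | P for every $c$ | P for every $c$ |
| consistent, no implied literal | P if $c\le3$, NP-complete if $c\ge4$ | P if $c\le5$, NP-complete if $c\ge6$ |
| arbitrary | P if $c\le3$, NP-complete if $c\ge4$ | P if $c\le5$, NP-complete if $c\ge6$ |

Unless P = NP, the two problems therefore become hard at different lengths. The three cases also separate. Presence is NP-complete in all of them when cycles are unrestricted [Lib05], but in the first two its hardness requires long cycles.

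For clauses of the form $x\to y$, the size problem is the minimum equivalent digraph problem, whose dependence on cycle length has been studied before. Khuller, Raghavachari and Young proved it polynomial for $c=3$ [KRY96], NP-hard for $c=5$, and hard to approximate for $c=17$ [KRY95]. Berman, DasGupta and Karpinski lowered 17 to 5, and pointed out that only $c=4$ remained open [BDK09]. Theorem 2 proves both kinds of hardness for $c=4$. Our positive result for $c=3$ uses the algorithm of [KRY96]; the new part of it is the treatment of implied literals.

For presence, one of the reductions in [Lib05] produces 10-bounded formulae, and shortening it to length six is easy. The main work is in the algorithms, especially the one for length five. They are meant to locate the boundary of tractability: their exponents are large, and we do not try to optimize them.

## 2 Preliminaries

A 2CNF formula is a set of non-tautological clauses of one or two literals. We identify $l\vee l$ with the unit clause $l$, and write $n$ for the number of variables. An I.E.S. of $\Pi$ is an inclusion-minimal subset of $\Pi$ that is equivalent to $\Pi$. Entailment is polynomial for 2CNF and Horn formulae, so all decision problems considered here are in NP.

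Graphs are directed, paths and cycles are simple, and a *component* is a strongly connected component. We write $a\Rightarrow b$ if there is a path, possibly without edges, from $a$ to $b$.

### 2.1 Cycles and Graphs

The graph $G(\Pi)$ has the literals as nodes, and an edge $a\to b$ whenever $\neg a\vee b\in\Pi$. Each edge $a\to b$ has a *mirror* $\neg b\to\neg a$, which comes from the same clause. Paths and components have mirrors as well.

**Definition 1** *A cycle of clauses is a cycle of $G(\Pi)$ whose literals have distinct variables. For $c\ge2$, a formula is $c$-bounded if no cycle of clauses has more than $c$ edges. A graph is $c$-bounded if none of its cycles has more than $c$ edges.*

These are the simple cycles of [Lib05]. If $\Pi$ is consistent, no component of $G(\Pi)$ contains opposite literals, so $\Pi$ is $c$-bounded exactly when $G(\Pi)$ is.

**Property 1 ([APT79, Lib05])** *If $\Pi$ is a consistent 2CNF formula, then $\Pi\models\neg a$ if and only if $a\Rightarrow\neg a$. If in addition $\Pi$ implies no literal, then $\Pi\models\neg a\vee b$ if and only if $a\Rightarrow b$.*

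### 2.2 Formulae not Implying Literals

Suppose that $\Pi$ is consistent and implies no literal. By Property 1, a subset is equivalent to $\Pi$ exactly when its graph has the same reachability relation. The usual decomposition of equivalent subgraphs [MT69, AGU72] gives the following description.

**Property 2** *The I.E.S.'s of a consistent 2CNF formula implying no literal are obtained by the following independent choices:*

1. *for every pair of mirror components, the clauses of a minimal strongly connected spanning subgraph of one of them;*
2. *for every edge, up to mirroring, of the transitive reduction of the graph of components, one clause that produces this edge.*

For a strongly connected graph $D$, let $\Phi(D)=\{\neg x\vee y\mid x\to y\in D\}$. Both constant assignments satisfy this formula, so it is consistent and implies no literal. It is $c$-bounded if $D$ is, and its I.E.S.'s are the minimal strongly connected spanning subgraphs of $D$.

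### 2.3 Formulae Implying Literals

Let $\Pi$ be consistent. A literal $l$ is *implied* if $\Pi\models l$, *failed* if $\Pi\models\neg l$, and *free* otherwise. Let $\Pi_1$ be the set of clauses containing an implied literal, and let $\Pi_0=\Pi\setminus\Pi_1$.

A clause with a failed literal also has an implied one, so $\Pi_0$ contains only free literals. The models of $\Pi$ are the models of $\Pi_0$ over the free variables, extended with the implied literals. In particular, $\Pi_0$ implies no literal.

Call $\Sigma\subseteq\Pi_1$ a *support* if $\Pi_0\cup\Sigma$ entails all implied literals. The next lemma is a form of the separation proved in [Lib05].

**Lemma 1** *The I.E.S.'s of $\Pi$ are exactly the unions of an I.E.S. of $\Pi_0$ and a minimal support.*

*Proof.* It suffices to show that $\Pi'\subseteq\Pi$ is equivalent to $\Pi$ if and only if $\Pi'\cap\Pi_0\equiv\Pi_0$ and $\Pi'\cap\Pi_1$ is a support. Under these conditions $\Pi'$ entails $\Pi_0$, then the implied literals, and then $\Pi_1$.

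Conversely, let $\Pi'\equiv\Pi$. A model of $\Pi'\cap\Pi_0$, extended with the implied literals, satisfies $\Pi'$ and hence $\Pi_0$. The second condition follows from $\Pi'\subseteq\Pi_0\cup(\Pi'\cap\Pi_1)$. □

Let $F$ be the subgraph of $G(\Pi)$ induced by the failed literals. We identify its edges with their clauses, which belong to $\Pi_1$.

**Definition 2** *Let $u,v$ be failed literals, possibly equal. A conflict with ends $u,v$ is either a clause $\neg u\vee\neg v$ of $\Pi$, or a pair of clauses $\neg u\vee a$ and $\neg v\vee b$ of $\Pi$ such that $a,b$ are free and $a\Rightarrow\neg b$ in $G(\Pi_0)$.*

In the second form $a\ne b$, because $a$ is not failed. The two clauses are therefore distinct, and neither is a conflict by itself. All conflicts can be listed in polynomial time.

**Lemma 2** *A set $\Sigma\subseteq\Pi_1$ is a support if and only if every failed literal reaches, along edges of $F$ in $\Sigma$, both ends of a conflict contained in $\Sigma$.*

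*Proof.* A conflict and $\Pi_0$ together entail $\neg u\vee\neg v$, which proves sufficiency.

If $\Sigma$ is a support and $l$ is failed, then $G(\Pi_0\cup\Sigma)$ has a path from $l$ to $\neg l$. Predecessors of failed literals are failed, and successors of implied literals are implied. The path thus visits failed literals, then possibly free ones, and then implied ones. Let $u$ be its last failed literal and $\neg v$ its first implied literal. The edges leaving $u$ and entering $\neg v$ give a conflict. The initial part of the path leads from $l$ to $u$, and the mirror of its final part leads from $l$ to $v$. □

**Definition 3** *A core is a conflict together with a minimal set of edges of $F$ that makes its ends reachable from each other. Its nodes are these ends and the endpoints of these edges.*

The graph of a core is strongly connected. It is a single node if the two ends coincide.

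**Lemma 3** *The minimal supports are exactly the sets consisting of node-disjoint cores and of one edge of $F$ leaving each failed literal outside them, chosen so that every failed literal reaches a core. Any core, together with any path of $F$ that meets it only in the last node of the path, is contained in a minimal support.*

*Proof.* Sets of this form are supports by Lemma 2. Given a support, consider the graph of its edges on the failed literals. By Lemma 2, every sink component contains a core. Select one in each, and give every other failed literal the first edge of a shortest path to a selected core. This shows that every support contains a set of the stated form.

We show that no clause can be removed from such a set. If the edge leaving a literal outside the cores is removed, that literal reaches no end of a conflict in the set. Now consider a core with ends $u,v$. Both ends reach only nodes of this core, and its conflict is the only one in the set with both ends among these nodes. Removing a clause of the core either destroys this conflict or prevents one end from reaching the other.

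For the last claim, add a core in every sink component of $F$ that does not contain the given core. These exist because $\Pi_1$ is a support, and they avoid the given path. Every failed literal now reaches a core in $F$. The remaining literals can therefore be attached one at a time, each by an edge to a literal already treated. □

## 3 Size of I.E.S.

We first show that implied literals cause no difficulty under any fixed bound on cycles. We then prove that the other clauses make the problem hard with length four.

### 3.1 Size of I.E.S.: Formulae Implying Literals

A *chain* is a sequence of cycles $C_1,\dots,C_k$ in which consecutive cycles intersect in a path, possibly a single node, and nonconsecutive cycles are disjoint. Its union is strongly connected and has $k-1$ more edges than nodes. The following structure is well known from the two-terminal strongly connected Steiner subgraph problem; see [FR06].

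**Lemma 4** *A minimal set of edges making two distinct nodes $u,v$ reachable from each other is the union of a chain with $u\in C_1$ and $v\in C_k$.*

*Proof.* In this set, take a path $p_0,\dots,p_L$ from $u$ to $v$ and a path from $v$ to $u$. Cut the second path at the nodes of the first. To each piece going from $p_b$ to $p_a$ with $a<b$, associate the real interval $[a,b]$. These intervals cover $[0,L]$.

A minimal subcover, in increasing order, satisfies $a_{i+1}\le b_i<a_{i+2}$. Its $i$-th piece forms a cycle with $p_{a_i},\dots,p_{b_i}$, and these cycles form a chain from $u$ to $v$. By minimality, the set has no other edge. □

If cycles are short, being a chain is a local property.

**Lemma 5** *In a $c$-bounded graph, a sequence of cycles is a chain if every block of at most $c+1$ consecutive cycles is a chain.*

*Proof.* Otherwise, choose intersecting cycles $C_i,C_j$ with $j-i\ge2$ as small as possible. Then $j-i\ge c+1$. Take a shortest path from $C_i$ to $C_j$ in the strongly connected graph $C_{i+1}\cup\dots\cup C_{j-1}$.

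By the choice of $i$ and $j$, its first edge is in $C_{i+1}$, its last edge is in $C_{j-1}$, and consecutive edges lie in equal or consecutive cycles. It therefore has at least $j-i-1\ge c$ edges. Its inner nodes avoid $C_i\cup C_j$, which is strongly connected. Closing the path inside this union gives a cycle longer than $c$. □

**Theorem 1** *For a consistent $c$-bounded 2CNF formula, a smallest support can be found in time $n^{O(c^2)}$. Consequently, the size problem is polynomial for all 3-bounded 2CNF formulae. For every fixed $c$, it is also polynomial for consistent $c$-bounded 2CNF formulae in which every clause contains an implied literal.*

*Proof.* Define the *excess* of a core as its number of clauses minus its number of nodes. If its conflict has $d$ clauses and its chain has $k$ cycles, the excess is $d+k-1\ge0$. Here $k=0$ when the ends coincide.

By Lemma 3, the size of a minimal support is the number of failed literals plus the excesses of its cores. Every sink component of $F$ must contain a core, and one core in each is enough. It remains to find a core of minimum excess in each sink component.

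Try every conflict with both ends $u,v$ in the component. If $u\ne v$, we look for a shortest chain from $u$ to $v$. This is correct by Lemma 4, and because passing to a connected subgraph of a chain cannot increase the number of edges minus the number of nodes.

Use breadth-first search over the chains of at most $c$ cycles. Start from the single cycles containing $u$. A step appends a cycle so that the result is a chain, and drops the first cycle if there are now $c+1$. Stop when the last cycle contains $v$. By Lemma 5, the sequences generated in this way are exactly the chains starting at $u$. There are $n^{O(c^2)}$ states.

The claim for $\Pi_0=\emptyset$ follows from Lemma 1. For consistent 3-bounded formulae, apply Lemma 1, Property 2, and the polynomial algorithm for smallest strongly connected spanning subgraphs of 3-bounded graphs [KRY96]. For inconsistent formulae, a smallest inconsistent subset can be found in polynomial time [BM06]. □

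### 3.2 Size of I.E.S.: Cycles of Length Four

An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$ of $q$ elements each and of $m$ triples in $X\times Y\times Z$. A *matching* is a family of disjoint triples. A *cover* is a family of triples containing all elements.

**Property 3 ([Pet94])** *There are constants $B$ and $\varepsilon>0$ such that, on instances in which every element occurs in at most $B$ triples, it is NP-hard to distinguish those with a matching of size $q$ from those with no matching larger than $(1-\varepsilon)q$.*

We may assume that every element occurs in some triple. We build a graph $D$ around a root $r$, as is done in [KRY95, KRY96]. There is a node for each element, with edges $r\to x$, $y\to r$ and $z\to r$ for all $x\in X$, $y\in Y$ and $z\in Z$. Each triple $(x,y,z)$ has five private nodes $a,b,f,g,h$ and twelve edges, in three groups:

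$$
\begin{array}{ll}
\text{fixed:} & x\to a,\quad x\to b,\quad h\to x\\
\text{off:} & a\to f,\quad f\to g,\quad g\to x,\quad b\to h\\
\text{on:} & a\to y,\quad b\to z,\quad x\to g,\quad g\to f,\quad f\to h
\end{array}
$$

The *block* of $x$ consists of $x$ and the private nodes of its triples. It is entered only by $r\to x$, and left only by edges $a\to y$ and $b\to z$.

The pair $f,g$ can be traversed in either direction. In one direction it provides an edge out of $a$, and in the other an edge into $h$. Reversing it costs one extra edge and frees both $a$ and $b$ to point out of the block. This one extra edge then serves three purposes: $y$ is entered, $z$ is entered, and the block of $x$ is left.

**Lemma 6** *The graph $D$ is 4-bounded.*

*Proof.* A cycle through $r$ visits exactly one block. It enters at $x$ and leaves from a node $a$ or $b$, whose only predecessor is $x$. It is therefore $r,x,a,y$ or $r,x,b,z$.

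A cycle avoiding $r$ also avoids $Y\cup Z$. It lies within one node $x$ and the private nodes of one of its triples. The edges among these private nodes are $a\to f$, $f\to g$, $g\to f$, $f\to h$ and $b\to h$. They contain no path with more than three nodes, so the cycle has at most four. □

**Lemma 7** *Let $\kappa$ be the size of a smallest cover. Then $D$ is strongly connected, and its smallest strongly connected spanning subgraph has $3q+7m+\kappa$ edges.*

*Proof.* Given a cover of size $\kappa$, take the $3q$ edges incident to $r$ and all fixed edges. Add the "on" edges for the triples of the cover and the "off" edges for the others. This makes $3q+7m+\kappa$ edges.

A triple of the cover gives the cycles $(r,x,a,y)$, $(r,x,b,z)$ and $(x,g,f,h)$. Any other triple gives the cycles $(x,a,f,g)$ and $(x,b,h)$. Every element is on a cycle with $r$, and every private node is on a cycle with an element. The subgraph is thus strongly connected.

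Conversely, let $H$ be a strongly connected spanning subgraph. It contains the edges incident to $r$ and the fixed edges, since each is the only edge entering or leaving some node or block. Call a triple *used* if $H$ contains its edge $a\to y$ or its edge $b\to z$. Every node of $Y\cup Z$ must be entered and every block must be left. The used triples therefore form a cover.

For every triple, $H$ has at least four of its non-fixed edges, namely one leaving each of $a,b,f,g$. Suppose that it has exactly four. Then each of these nodes has exactly one outgoing edge, and $x\to g$ is absent. It follows that:

1. $f\to g$ is present, because $g$ must be entered, and so $f\to h$ is absent;
2. $b\to h$ is present, because $h$ must be entered, and so $b\to z$ is absent;
3. $a\to f$ is present, because $\{f,g\}$ must be entered, and so $a\to y$ is absent.

The triple is then not used. Every used triple thus has at least five non-fixed edges in $H$, which gives $|H|\ge3q+7m+\kappa$. □

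**Theorem 2** *The size problem is NP-complete for consistent 4-bounded 2CNF formulae implying no literal. For some $\delta>0$, it is NP-hard to approximate within a factor $1+\delta$ either the size of a smallest I.E.S. of such a formula or the largest number of clauses that can be removed while preserving equivalence. The same holds for the minimum equivalent digraph problem on strongly connected 4-bounded graphs.*

*Proof.* Use $D$ and $\Phi(D)$. If there is a matching of size $q$, then $\kappa=q$.

Suppose that no matching is larger than $(1-\varepsilon)q$. Take a maximal matching within a smallest cover, and let $\nu$ be its size. Every other triple of the cover contributes at most two more elements. Hence $3q\le3\nu+2(\kappa-\nu)$, which gives $\kappa\ge q+\varepsilon q/2$.

By Lemma 7, the optimum keeps $3q+7m+\kappa$ edges and removes $5m-\kappa$. Since $q\le m\le Bq$, both quantities are $\Theta(q)$, and the gap of $\varepsilon q/2$ is a constant fraction of each. □

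## 4 Presence in an I.E.S.

We consider inconsistent formulae first, then clauses containing implied literals, and finally the remaining clauses.

### 4.1 Presence in an I.E.S.: Inconsistent Formulae

A set of literals $X$ *refutes* $l\in X$ if $l$ reaches, inside $X$, literals $u,v$ such that $\neg u\vee\neg v\in\Pi$. We allow $u=v$.

**Lemma 8** *A clause $\gamma=l_1\vee l_2$ of an inconsistent 2CNF formula $\Pi$ is in some I.E.S. if and only if some consistent set of literals refutes both $l_1$ and $l_2$.*

*Proof.* Let $X$ be such a set. The clauses containing the negation of a literal of $X$ are satisfied by making $X$ false, and they entail $\neg l_1$ and $\neg l_2$. Adding $\gamma$ makes them inconsistent, and every minimal inconsistent subset of the result contains $\gamma$.

Conversely, remove $\gamma$ from an I.E.S. containing it. The result $\Pi'$ is consistent and entails $\neg l_1$ and $\neg l_2$. Let $X$ be the set of literals false in one of its models. A path from $l_i$ to $\neg l_i$ in $G(\Pi')$ leaves $X$ by some edge $u\to\neg v$ and never returns. Its initial part and the mirror of its final part lead from $l_i$ to $u$ and to $v$ inside $X$. □

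The two refutations must be consistent with each other. A clash between them closes a cycle through $\gamma$, so it can only matter near $\gamma$. This allows us to guess the beginning of one refutation and build the rest greedily.

**Theorem 3** *Presence can be decided in time $n^{O(c)}$ for inconsistent $c$-bounded 2CNF formulae.*

*Proof.* Try every tree $T_0$ in $G(\Pi)$ that is directed away from its root $l_1$, has at most $2c+1$ nodes, and contains no opposite literals. Starting with $X$ equal to its set of nodes, proceed as follows.

1. While $X$ does not refute $l_1$ and there is an edge $y\to z$ with $y$ at depth at least $c$ in the current tree and $z\notin X$, add $z$ to $X$ as a child of $y$.
2. Add $l_2$ to $X$.
3. While there is an edge $y\to z$ with $y$ reachable from $l_2$ inside $X$ and $z,\neg z\notin X$, add $z$ to $X$.

Accept if some final $X$ is consistent and refutes both literals. Acceptance is correct by Lemma 8.

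Suppose that a consistent set $X^*$ refutes both literals. Take a tree $T^*$ inside $X^*$ formed by paths from $l_1$ to the two literals that witness its refutation. Let $T_0$ be its part of depth at most $c$. We show that this choice succeeds.

Step 1 preserves consistency. Indeed, if $\neg z\in X$, then the clause $\neg y\vee z$ shows that $X$ already refutes $l_1$. Every node added in this step has depth greater than $c$. If the step ended without a refutation, induction along $T^*$ would show that $X$ contains all of $T^*$, a contradiction. Let $T_1$ be the tree obtained.

Step 2 also preserves consistency. If $\neg l_2\in T_1$, then $\neg l_2\notin T_0$, because $T_0\cup\{l_2\}\subseteq X^*$. The tree path from $l_1$ to $\neg l_2$ and the edge $\neg l_2\to l_1$ would form a cycle of clauses longer than $c$. Step 3 preserves consistency by definition.

Suppose that the final $X$ does not refute $l_2$, and let $Y$ be the set reachable from $l_2$ inside $X$. Since $X^*$ does refute $l_2$, there is an edge $y\to z$ with $y\in Y$ and $z\in X^*\setminus Y$. Then $z\notin X$, and so $\neg z\in X$ because Step 3 has ended. Also $\neg z\notin Y$, since otherwise $X$ would refute $l_2$.

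All literals added in Steps 2 and 3 are in $Y$, so $\neg z\in T_1$. As $z\in X^*$, we have $\neg z\notin T_0$. The tree path $R$ from $l_1$ to $\neg z$ is thus longer than $c$. It avoids $Y$, because $\neg z\notin Y$.

Follow a path from $l_2$ to $y$ inside $Y$, the edge $y\to z$, the mirror of $R$, and the edge $\neg l_1\to l_2$. Since $Y$ and $R$ are disjoint parts of the consistent set $X$, no variable is repeated. This is a cycle of clauses longer than $c$, a contradiction. □

### 4.2 Presence in an I.E.S.: Clauses Containing Implied Literals

This case reduces to the previous one. The reduction expresses mutual reachability as inconsistency; a similar translation is used for hardness in [KC26].

**Theorem 4** *For a consistent $c$-bounded 2CNF formula, the presence of a clause containing an implied literal can be decided in time $n^{O(c)}$.*

*Proof.* By Lemma 1, we must decide whether the clause $\gamma$ is in a minimal support. We use Lemma 3 throughout.

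If $\gamma$ is not an edge of $F$, this holds exactly when $\gamma$ belongs to a conflict whose ends are in the same component of $F$.

Let $\gamma$ be an edge $x\to y$ of $F$. It can occur as the edge of a literal outside the cores exactly when $y$ reaches a core in $F-x$. This means that, in $F-x$, the node $y$ reaches a component containing both ends of a conflict, which is easy to check.

It remains to decide whether $\gamma$ is an edge of some core. For every conflict with distinct ends $u,v$ in one component of $F$, consider the formula

$$\Psi=F\cup\{u\vee v,\ \neg u\vee\neg v\}.$$

A subset of $\Psi$ is inconsistent exactly when it contains the last two clauses and its edges make $u$ and $v$ reachable from each other. Hence $\gamma$ is in a core with this conflict exactly when it is in an I.E.S. of $\Psi$.

The graph $G(\Psi)$ consists of $F$, its mirror, and the edges $u\leftrightarrow\neg v$ and $v\leftrightarrow\neg u$. A cycle of clauses meeting both $F$ and its mirror uses one of these edges in each direction. It cannot repeat a variable, so it has length two. Thus $\Psi$ is $c$-bounded, and Theorem 3 applies. □

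### 4.3 Presence in an I.E.S.: Cycles of Length Five

By Lemma 1 and Property 2, only one question remains. Given a strongly connected graph $D$ and an edge $e=s\to t$, is $e$ in a minimal strongly connected spanning subgraph? We show that for 5-bounded graphs a positive answer has a certificate of constant size.

A partition $(A,B)$ of the nodes, with $s\in A$ and $t\in B$, is *good* if every node of $A$ reaches $s$ inside $A$ and $t$ reaches every node of $B$ inside $B$. Partitions of this kind are studied for general graphs in [BCH16].

**Definition 4** *A split is a pair $(S,T)$ of disjoint sets of nodes, each inducing a strongly connected graph, with $s\in S$ and $t\in T$. It determines the following sets:*

- *$U$, the nodes outside $S\cup T$;*
- *$P$, the nodes of $U$ that are not reachable from $T$ in $D-S$;*
- *$Q$, the nodes of $U$ that do not reach $S$ in $D-T$;*
- *$N=U\setminus(P\cup Q)$.*

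*The split is complete if $P=Q=\emptyset$. It is safe if $P\cap Q=\emptyset$ and no node of $N$ lies on a walk from $P$ to $Q$ inside $U$.*

**Lemma 9** *The following conditions are equivalent:*

1. *$e$ is in a minimal strongly connected spanning subgraph;*
2. *there is a good partition;*
3. *there is a complete split;*
4. *there is a safe split.*

*If they hold, there is a complete split $(S^*,T^*)$, with remaining nodes $M$, such that no edge goes from $S^*$ to $M$ or from $M$ to $T^*$.*

*Proof.* (1 implies 2.) Let $H$ be such a subgraph, and let $A$ be the set reachable from $s$ in $H-e$. By minimality $t\notin A$, and $e$ is the only edge of $H$ leaving $A$. A path of $H$ from a node of $A$ to $t$ thus reaches $s$ inside $A$. A path of $H$ from $s$ to a node outside $A$ starts with $e$ and then stays outside $A$.

(2 implies 1.) Let $H$ be obtained from $D$ by deleting all edges from $A$ to $B$ except $e$. A deleted edge $x\to y$ can be replaced by $x\Rightarrow s\to t\Rightarrow y$, so $H$ is strongly connected. All its strongly connected spanning subgraphs contain $e$.

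(2 implies 3.) Let $S$ be the set reachable from $s$ inside $A$, and $T$ the set reaching $t$ inside $B$. This is a split. In the graph $H$ just defined, $e$ is the only edge leaving $S$. A path of $H$ from $s$ to a node of $U$ therefore starts with $e$ and then avoids $S$. Hence $P=\emptyset$, and symmetrically $Q=\emptyset$.

(3 implies 4.) Every complete split is safe.

(4 implies 2.) Let $Z$ be the set of nodes of $U\setminus Q$ that are reachable from $P$ inside $U$. It contains $P$. Let $A=S\cup Z$, and let $B$ be its complement.

A node of $Z$ has a path to $S$ through $U$. This path avoids $Q$, so it stays in $A$. A node $x\in U\setminus Z$ has a path from $T$ through $U$, and this path avoids $P$. If it contained a node $z\in Z$, then $z\in N$. Moreover, $x$ would be reachable from $P$ inside $U$, and so $x\in Q$. This contradicts safety, and the path stays in $B$.

For the last claim, take a complete split with $S^*\cup T^*$ maximal. The partition $(S^*\cup M,T^*)$ is good. The construction in "2 implies 3" turns it into a complete split $(S,T^*)$ in which $S$ contains $S^*$ and all its successors in $M$. By maximality there are no such successors. The other half is symmetric. □

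We need a standard consequence of having short cycles.

**Lemma 10** *If a 5-bounded graph has a path of length $d$ from $b$ to $a$, then every path from $a$ to $b$ has length at most $4d$.*

*Proof.* Let $p_0,\dots,p_L$ be a path from $a$ to $b$, and cut the path from $b$ to $a$ at these nodes. A piece from $p_j$ to $p_i$ with $i<j$ closes a cycle, so $j-i\le4$. There are at most $d$ pieces. □

A *return path* of a split is a path from $T$ to $S$ that has at least one inner node and has all its inner nodes in $U$. Let $\rho(S,T)$ be the largest number of inner nodes of a return path, or 0 if there is none. The next lemma is where the number five matters.

**Lemma 11** *Let $D$ be 5-bounded, and let $(S^*,T^*)$ be as in the last claim of Lemma 9. Suppose that a split $(S,T)$ with $S\subseteq S^*$ and $T\subseteq T^*$ is not safe. Then at most 57 nodes can be added to it so as to obtain a split $(S',T')$ with $S'\subseteq S^*$, $T'\subseteq T^*$ and $\rho(S',T')<\rho(S,T)$.*

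*Proof.* Contract $S$ into $s$ and $T$ into $t$. The graph remains 5-bounded, because each of its cycles expands inside $S$ and $T$ to a cycle of $D$ that is at least as long.

Every node of $T^*\cup M$ is reachable from $t$ without entering $S^*$. Hence $P\subseteq S^*$, and symmetrically $Q\subseteq T^*$. In particular $P\cap Q=\emptyset$. As the split is not safe, some walk inside $U$ leads from $P$ through $N$ to $Q$. Since $N\neq\emptyset$, there is also a return path.

All edges entering $P$ come from $s$, and all edges leaving $Q$ go to $t$. We can therefore extend the walk and remove its closed subwalks to obtain a path

$$W=s,w_1,\dots,w_k,t$$

that visits $P$, $N$ and $Q$ in this order. Thus $k\ge3$, $w_1\in P$ and $w_k\in Q$.

Let $R$ be any return path. It shares an inner node with $W$, since otherwise the two would form a cycle of length at least six. Let $w(R)$ be the first inner node of $R$ that is on $W$. Following $R$ to $w(R)$ and then $W$ to $t$ gives a cycle, so $w(R)=w_i$ with $i\ge k-3$. Also $i\ne k$, because $R$ avoids $Q$. Thus $w(R)$ takes at most three values as $R$ varies.

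We claim that $w=w(R)$ is in $S^*\cup T^*$. Suppose that $w\in M$. Let $x$ be the last node of $W$ before $w$ that is not in $M$, and $y$ the first such node after $w$. The choice of $(S^*,T^*)$ gives $x\in T^*$ and $y\in S^*$. Their positions on $W$ give $x\ne t$ and $y\ne s$.

Go from $t$ to $x$ inside $T^*$, along $W$ to $y$, to $s$ inside $S^*$, and back to $t$ by $e$. This cycle contains the five distinct nodes $t,x,w,y,s$, and hence no other. In particular $y\to s$ is an edge. This edge closes a cycle with the initial part of $W$. That cycle contains the five distinct nodes $s,w_1,x,w,y$, so $W$ begins with exactly these nodes.

Now walk from $x$ to $t$ inside $T^*$, and then along $R$ to $w$. This walk avoids $s,w_1,y$, since they are in $S^*$ and on $W$. It enters $w$ only once, from $t$ or from a node outside $W$, and so not from $x$. It therefore contains a path from $x$ to $w$ of length at least two. Together with $w\to y\to s\to w_1\to x$, this gives a cycle of length at least six. The claim is proved.

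Each node $w(R)$ lies with $s$ and $t$ on the cycle formed by $R$ and $e$, which has length at most five. If $w(R)\in S^*$, add to $S$ a path from $s$ to $w(R)$ and a path back, both inside $S^*$. By Lemma 10 their total length is at most 20, so at most 19 nodes are added. If $w(R)\in T^*$, do the same with $T$, $t$ and $T^*$. We obtain a split $(S',T')$ of $D$ with at most $3\cdot19=57$ new nodes.

Any return path of $(S',T')$ extends, inside $T'$ and $S'$, to a return path $R$ of $(S,T)$. The node $w(R)$ is in $S'\cup T'$, so it is an inner node of $R$ but not of the original path. Hence $\rho$ has decreased. □

**Theorem 5** *Presence can be decided in polynomial time for 5-bounded 2CNF formulae.*

*Proof.* Theorems 3 and 4 cover inconsistent formulae and the clauses of $\Pi_1$. By Lemma 1 and Property 2, a clause of $\Pi_0$ joining two components is in some I.E.S. exactly when it produces an edge of the transitive reduction of the graph of components.

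Let the clause be an edge $e=s\to t$ of a component $D$. Enumerate all pairs $(S,T)$ with $|S|+|T|\le173$, and accept if one of them is a safe split. Acceptance is correct by Lemma 9.

Conversely, let $e$ be in some I.E.S. Start from $(\{s\},\{t\})$. Here $\rho\le3$, because a return path forms a cycle with $e$. Apply Lemma 11 as long as the split is not safe. This can happen at most three times, so we reach a safe split with at most $2+3\cdot57=173$ nodes. □

### 4.4 Presence in an I.E.S.: Cycles of Length Six

With length six, the path $W$ above may avoid the return paths, and this is enough for hardness. The reduction is a shortened version of the one in [Lib05, Theorem 11].

**Theorem 6** *Presence is NP-complete for consistent 6-bounded 2CNF formulae implying no literal.*

*Proof.* Satisfiability is NP-complete for sets $\Gamma$ of nonempty clauses, each entirely positive or entirely negative [GJ79]. Build a graph $D$ with nodes $s,t$, a node for each variable and for each clause of $\Gamma$, and the following edges:

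1. $e=s\to t$;
2. $t\to v$ and $v\to s$ for each variable $v$;
3. $s\to p$ and $p\to v$ for each negative clause $p$ and each of its variables $v$;
4. $v\to q$ and $q\to t$ for each positive clause $q$ and each of its variables $v$.

This graph is strongly connected. Without $s$ and $t$ it is acyclic, and its paths have at most three nodes. Every path from $t$ to $s$ has exactly one inner node. Hence $D$ is 6-bounded.

In a good partition $(A,B)$, every negative clause is in $A$, because its only predecessor is $s$. One of its variables must then be in $A$. Symmetrically, every positive clause has a variable in $B$. Making the variables of $B$ true and the others false thus satisfies $\Gamma$.

Conversely, a model of $\Gamma$ gives a good partition, in which $A$ consists of $s$, the negative clauses and the false variables. By Lemma 9, the clause $\neg s\vee t$ is in some I.E.S. of $\Phi(D)$ exactly when $\Gamma$ is satisfiable. □

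## 5 Horn Formulae

The formulae of Theorems 2 and 6 consist of binary definite Horn clauses. With longer Horn clauses, hardness starts earlier. The *dependency graph* of a definite Horn formula has an edge from each variable in the body of a clause to its head. The following observation adapts the idea behind the hardness of minimum keys and prime attributes [LO78]. We do not address length two.

**Theorem 7** *Size and presence are NP-complete for definite Horn formulae whose dependency graph is 3-bounded.*

*Proof.* Let $\Sigma$ be a formula over variables $s_i$, $e_j$ and $g$. It consists of all clauses $g\to s_i$, some clauses $s_i\to e_j$, and some clauses with head $g$. Assume that the $s_i$ together entail $g$ in $\Sigma$. Let $\Pi$ be $\Sigma$ plus all clauses $x\to s_i$, where $x$ is new. Every cycle passes through $g$ and has length at most three.

A subset of $\Pi$ is equivalent to it exactly when two conditions hold. First, its part in $\Sigma$ is equivalent to $\Sigma$, as is seen by setting $x$ to false. Second, the variables $s_i$ whose clauses $x\to s_i$ are kept entail $g$ in $\Sigma$.

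For size, take a set cover instance with elements $1,\dots,p$, in which the sets cover all elements but no single set does. Use $s_i\to e_j$ when set $i$ contains $j$, and use $e_1\wedge\dots\wedge e_p\to g$. Then $\Sigma$ is irredundant, and a smallest I.E.S. has size $|\Sigma|$ plus the size of a smallest cover.

For presence, take a CNF formula $\{\gamma_1,\dots,\gamma_p\}$. Introduce $s_0$ and a variable $s_l$ for each literal $l$. Use $s_l\to e_j$ for $l\in\gamma_j$, all clauses $s_l\wedge s_{\neg l}\to g$, and $s_0\wedge e_1\wedge\dots\wedge e_p\to g$. The clause $x\to s_0$ is in some I.E.S. exactly when $s_0$ belongs to a minimal set of variables $s_i$ entailing $g$. This happens exactly when some consistent set of literals meets every $\gamma_j$. □
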